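# The Price of Locality in Biclique Covers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A biclique cover of a bipartite graph is *f-local* if no node belongs to more than $f$ of its bicliques. Suppose that a graph has an $f$-local cover, and that we insist on a $g$-local cover for some $g\ge f$. How much larger than a minimum cover must it be? We show that for all $g\ge f\ge2$ the worst-case ratio is

$$1+\Theta\!\left(\frac{\binom{2f}{f}}{g-f+2}\right),$$

where our upper and lower bounds on the second term differ by a factor of at most 10. We also give a deterministic algorithm that, in time $2^{O(f^3)}n^{O(1)}$, finds a $2^{O(f^2)}$-local cover of any $n$-node graph that has an $f$-local cover. Consequently, for fixed $f$ and $0<\epsilon\le1$, any given cover of such a graph with $k$ bicliques can be converted in polynomial time into an $O(1/\epsilon)$-local cover with at most $(1+\epsilon)k$ bicliques.

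**Keywords:** biclique cover; local covering number; set-pair systems; approximation algorithms

## 1. Introduction

We study the conflict between two measures of a biclique cover: the total number of bicliques and the number of bicliques per node.

A *biclique* of a bipartite graph $G=(L,R,E)$ is a set $X\times Y\subseteq E$, and a *cover* is a family of bicliques whose union is $E$. The *load* of a node is the number of bicliques that contain it. A cover is *$f$-local* if all loads are at most $f$. We write $\mathrm{bc}(G)$ for the minimum size of a cover and $\mathrm{bc}_f(G)$ for the minimum size of an $f$-local cover. The *local biclique cover number* $\mathrm{lbc}(G)$ is the least $f$ for which an $f$-local cover exists. Throughout, $n=|L|+|R|$.

Computing $\mathrm{bc}(G)$ is NP-hard [1], and so is approximating it within $n^{1-\epsilon}$ [2]. The local number was studied by Fishburn and Hammer [3] and by Pinto [4], and it is always $O(n/\log n)$ [5]. Knauer and Ueckerdt [6] developed a general framework for global and local covering numbers. Recent work in that framework concerns separations between these numbers [7] and their complexity [8]. There each measure is optimized separately.

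The closest work to ours is that of Epasto and Upfal [9], who constrain both measures in one cover. They call an $f$-local cover with at most $k$ bicliques an *$(f,k)$-biclique cover*, and they prove that deciding its existence is NP-complete for $f\ge5$. Given a graph with a $(2,k)$-biclique cover, their polynomial-time algorithm finds a cover with at most $H(9)k$ bicliques, where $H(9)=2.8289\ldots$ is the ninth harmonic number [9, Theorem 2]. They give no bound on the loads of this cover.

We ask what it costs to keep the loads small. We know of no earlier study of this trade-off. Nor do we know of an earlier algorithm, polynomial for each fixed value of $\mathrm{lbc}(G)$, that bounds the loads by a function of $\mathrm{lbc}(G)$ alone.

### Motivation

In the applications in [9], bicliques are hidden *factors*, such as antigens. Parsimony asks for few factors in total, while biology suggests that each individual carries few of them. The first model of [9] is introduced informally as a class of graphs whose *minimum* covers have small loads. It is then formalized by asking for *some* cover with small loads and size at most $k$.

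These conditions differ. We will see that, for every $g$, some graph with a 2-local cover has no $g$-local minimum cover. Our results quantify the difference, and show how to repair a parsimonious explanation that gives too many factors to some individuals.

## 2. Overview of New Results

### 2.1. The Price of Locality

**Problem 1** (price of locality). *For integers $g\ge f$, determine*

$$\pi(f,g)=\sup\left\{\frac{\mathrm{bc}_g(G)}{\mathrm{bc}(G)}\;:\;G\text{ bipartite},\ E\ne\emptyset,\ \mathrm{lbc}(G)\le f\right\}.$$

**Results 1.** *For all $g\ge f\ge2$ (Section 3),*

$$1+\frac{\binom{2f-2}{f-1}-1}{g-f+2}\;\le\;\pi(f,g)\;\le\;1+\frac{2\left(\binom{2f}{f}-1\right)}{g-f+2}.$$

The two numerators differ by a factor of at most 10. Thus the price is exponential in $f$ even when loads polynomial in $f$ are allowed. For $0<\epsilon\le1$, it falls to $1+\epsilon$ at load $\Theta\big(4^f/(\epsilon\sqrt f)\big)$. It never reaches 1.

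### 2.2. Finding a Local Cover

The upper bound is constructive when an $f$-local cover is given. In the applications that cover is unknown.

**Results 2.** *If $\mathrm{lbc}(G)\le f$, a $2^{O(f^2)}$-local cover can be computed from $G$ and $f$ in time $2^{O(f^3)}n^{O(1)}$. For such a graph and $0<\epsilon\le1$, any given cover of size $k$ can then be converted into a $(c_f/\epsilon)$-local cover of size at most $(1+\epsilon)k$, where $c_f$ depends only on $f$ (Section 4).*

In particular, for graphs with a $(2,k)$-biclique cover, the bound $2.83k$ of [9] can be met with all loads bounded by an absolute constant.

## 3. The Price of Locality

We write $N(w)$ for the neighborhood of $w$. A *factor assignment* gives each node $w$ a set $F(w)$, so that $u\in L$ and $v\in R$ are adjacent exactly when $F(u)\cap F(v)\neq\emptyset$. The nodes holding factor $i$ form a biclique $H_i$. An $f$-local cover is therefore the same as a factor assignment with sets of size at most $f$.

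A *skew $(a,b)$-system* is a sequence of pairs of sets $(A_1,C_1),\dots,(A_r,C_r)$ with $|A_i|\le a$, $|C_i|\le b$, $A_i\cap C_i=\emptyset$, and $A_i\cap C_j\ne\emptyset$ for $i<j$. We use the skew form of Bollobás's theorem.

**Lemma 1** (Frankl [10]). *A skew $(a,b)$-system has at most $\binom{a+b}{b}$ pairs.*

### 3.1. Upper Bound

**Theorem 1.** *Let $g\ge f\ge1$. Given an $f$-local cover of $G$ and any cover of $G$ with $k$ bicliques, Algorithm 1 computes in polynomial time a $g$-local cover of size at most*

$$\left(1+\frac{2\left(\binom{2f}{f}-1\right)}{g-f+2}\right)k.$$

The idea is to relieve an overloaded node by adding all its factors from the local cover. This makes progress in many of the $k$ bicliques at once, and a set-pair inequality limits the progress possible in each.

Let $F$ be the assignment of the $f$-local cover, and let $B_1,\dots,B_k$ be the other cover. We maintain a set $P$ of factors. An edge is *settled* if its ends share a factor in $P$. A node is *active in $B_j$* if it is an end of an unsettled edge of $B_j$.

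**Algorithm 1** Localize$(F,B_1,\dots,B_k,g)$

1. Let $P\leftarrow\emptyset$ and $q\leftarrow g-f+2$.
2. While some node $w$ is active in at least $q$ of the $B_j$, let $P\leftarrow P\cup F(w)$.
3. Return the bicliques $H_i$ for $i\in P$, together with each $B_j$ restricted to the nodes active in it.

The next lemma is Tuza's bound on the union of a set-pair system [11], in the skew setting. The proof follows his argument.

**Lemma 2.** *In a skew $(a,b)$-system, $\left|\bigcup_iA_i\right|\le\binom{a+b+1}{b+1}-1$.*

**Proof.** We use induction on $a$, the case $a=0$ being trivial. Pass to a minimal subsequence with the same union of the $A_i$. It has $r\le\binom{a+b}{b}$ pairs, and each $A_i$ has an element $x_i$ that lies in no other $A_j$. With $A_i'=A_i\setminus\{x_i\}$, we have $|\bigcup A_i|=r+|\bigcup A_i'|$.

Pass again to a minimal subsequence, now preserving $\bigcup A_i'$. Each remaining $A_i'$ has an element $y_i$ that lies in no other remaining $A_j'$. Obtain $C_j'$ from $C_j$ by replacing $x_i$ with $y_i$ for every remaining index $i$ with $x_i\in C_j$.

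Since $x_j\notin C_j$, we have $A_j'\cap C_j'=\emptyset$. For $i<j$, the set $C_j$ contains either $x_i$ or an element of $A_i'$. Elements of $A_i'$ are never replaced, so in both cases $C_j'$ meets $A_i'$. The remaining pairs $(A_i',C_i')$ thus form a skew $(a-1,b)$-system, and

$$\Big|\bigcup A_i\Big|\le\binom{a+b}{b}+\binom{a+b}{b+1}-1=\binom{a+b+1}{b+1}-1.\qquad\square$$

**Lemma 3.** *Let $F$ be a factor assignment with sets of size at most $f$. Let $(u_1,v_1),\dots,(u_r,v_r)$ be edges of one biclique such that, for each $j$, no common factor of $u_j$ and $v_j$ lies in $\bigcup_{i<j}F(u_i)$. Then $|\bigcup_jF(u_j)|\le\binom{2f}{f}-1$.*

**Proof.** Put $A_j=F(u_j)$ and $C_j=F(v_j)\setminus F(u_j)$. Since $u_j$ and $v_j$ are adjacent, $|C_j|\le f-1$. For $i<j$, the nodes $u_i$ and $v_j$ are adjacent and so share a factor. By hypothesis this factor is not in $F(u_j)$, so it lies in $A_i\cap C_j$. Apply Lemma 2 with $(a,b)=(f,f-1)$. □

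**Proof of Theorem 1.** Once a node is selected in line 2, all its edges are settled. Hence there are at most $n$ iterations. At the end, settled edges are covered by the $H_i$ with $i\in P$, and unsettled edges survive in the restricted $B_j$.

A node that is active nowhere has load at most $f$. Any other node has a factor outside $P$, so its load is at most $(f-1)+(q-1)=g$.

It remains to bound $|P|$. When $w$ is selected, charge each new factor to $q$ bicliques in which $w$ is active. Fix $B_j$ and list the left nodes that charge it, in order, each with an incident edge of $B_j$ that was unsettled at the time. These edges satisfy Lemma 3. Left nodes therefore charge at most $\binom{2f}{f}-1$ factors to $B_j$, and by symmetry so do right nodes. Thus $q|P|\le2\left(\binom{2f}{f}-1\right)k$. □

### 3.2. Lower Bound

**Theorem 2.** *For all $g\ge f\ge2$,*

$$\pi(f,g)\ge1+\frac{\binom{2f-2}{f-1}-1}{g-f+2}.$$

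We start from a configuration of Erdős and Lovász [12]: split a set into halves in every possible way, and add a new common element to each complementary pair. This gives one biclique that uses exponentially many factors. We glue many copies so that a typical left node lies in $g-f+2$ of them. The gluing ensures that such a node can reduce its load to $g$ only by using a biclique that contains no other left node.

#### Construction

Let $m=f-1$, $q=g-f+2$ and $M=\binom{2m}{m}$. Let $p$ be a large integer. In this subsection, implied constants may depend on $f$ and $g$ but not on $p$.

A *type* is an $m$-subset of $[2m]$. Fix a type $I_0$, and set $q_{I_0}=1$ and $q_I=q$ for every other type $I$. A *point* is a pair

$$c=(\alpha,\beta),\qquad\alpha\in\prod_I[q_I],\qquad\beta\in[p]^{2m}.$$

There are $K=q^{M-1}p^{2m}$ points. For $i\in[2m]$, the *basic factor of $c$ at position $i$* is

$$\lambda_i(c)=\big(i,\ \beta_i,\ (\alpha_I)_{I\not\ni i}\big).$$

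There are $O(p)$ basic factors. The graph $G_p$ is defined by the following nodes and factor sets.

- For each type $I$ and point $c$ there is a left node $u(I,c)$. We identify $u(I,c)$ with $u(I,c')$ when $c$ and $c'$ differ only in $\alpha_I$. This node holds the factors $\lambda_i(c)$ for $i\in I$, which do not depend on $\alpha_I$. It also holds a *personal* factor, held by no other left node.
- For each $I$ and $c$ there is a right node $v(I,c)$. It holds $\lambda_i(c)$ for $i\notin I$ and the personal factor of $u(I,c)$. We call it a *partner* of $u(I,c)$.
- For each basic factor $\lambda$ there is a right node $z(\lambda)$ that holds only $\lambda$.

Every node has at most $f$ factors, so $\mathrm{lbc}(G_p)\le f$. There are $K/q_I$ left nodes of type $I$, each with $q_I$ partners.

**Lemma 4.** $\mathrm{bc}(G_p)\le K+O(p)$.

**Proof.** For a fixed point $c$, every $u(I,c)$ is adjacent to every $v(J,c)$. They share a personal factor if $I=J$, and they share $\lambda_i(c)$ for $i\in I\setminus J$ otherwise. These $K$ bicliques cover all edges between partners. The bicliques of the basic factors cover the rest. □

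**Lemma 5.** *Two distinct partners of a left node $u$ have no common neighbor other than $u$.*

**Proof.** Write the partners as $v(I,c)$ and $v(I,c')$, with $\alpha_I\ne\alpha'_I$. Suppose that $u(J,c'')\ne u$ is adjacent to $v(I,c)$. They must share a basic factor, at some position $i\in J\setminus I$. In particular $J\ne I$, so $\alpha''_I$ is determined by the node $u(J,c'')$. A factor at position $i\notin I$ records coordinate $I$, so $\alpha''_I=\alpha_I$. Adjacency to $v(I,c')$ would likewise give $\alpha''_I=\alpha'_I$, a contradiction. □

**Lemma 6.** *In any $g$-local cover of $G_p$, all but $O(p^{2m-1})$ left nodes belong to at least $m$ bicliques that contain none of their partners.*

**Proof.** Call a biclique of the cover *mixed* if, for some $\lambda$, it contains both $z(\lambda)$ and a right node $w$ that does not hold $\lambda$. Each $z(\lambda)$ has load at most $g$, so there are $O(p)$ mixed bicliques.

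Every left node of such a biclique holds $\lambda$ and one of the at most $f$ factors of $w$. A personal factor is held by only one left node. If a left node holds two distinct basic factors, they are at distinct positions and fix two coordinates of $\beta$. Hence a mixed biclique has $O(p^{2m-2})$ left nodes, and $O(p^{2m-1})$ left nodes lie in mixed bicliques.

Let $u$ lie in no mixed biclique. For each of its $m$ basic factors $\lambda$, the edge $(u,z(\lambda))$ is covered by a biclique whose right nodes all hold $\lambda$. These bicliques are distinct, because $z(\lambda)$ holds no other factor. They contain no partner of $u$, because $u$ shares no basic factor with its partners. □

**Proof of Theorem 2.** Consider a $g$-local cover of $G_p$. Let $u$ be a left node of type other than $I_0$ that satisfies the conclusion of Lemma 6. The edges to its $q$ partners are covered by at most $g-m=q-1$ bicliques, so one biclique contains two partners. By Lemma 5, its only left node is $u$. This gives $(M-1)K/q-O(p^{2m-1})$ distinct bicliques, none containing a left node of type $I_0$.

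The $K$ edges $(u(I_0,c),v(I_0,c))$ form an induced matching, so they require $K$ further bicliques. By Lemma 4,

$$\frac{\mathrm{bc}_g(G_p)}{\mathrm{bc}(G_p)}\ge\frac{K+(M-1)K/q-O(p^{2m-1})}{K+O(p)}.$$

As $p\to\infty$, the right side tends to $1+(M-1)/q$. □

## 4. Finding a Local Cover

### 4.1. Approximating the Local Biclique Cover Number

**Theorem 3.** *There is a deterministic algorithm with running time $2^{O(f^3)}n^{O(1)}$ that, given a bipartite graph $G$ and an integer $f\ge1$, either outputs a $2^{O(f^2)}$-local cover of $G$ or correctly reports that $\mathrm{lbc}(G)>f$.*

#### Main Ideas

A graph of bounded degeneracy has a local cover by stars: repeatedly remove a node of small degree [13] and let it join the stars of its remaining neighbors. Our graphs may have no node of small degree. We therefore let a node delegate most of its edges to a few auxiliary nodes before it is removed. Auxiliary nodes are familiar from graph compression [14], and the elimination scheme resembles contraction hierarchies [15].

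The difficulty is to keep chains of delegation short. We use only auxiliary nodes that provably need fewer factors than the bound known for their parents. Step 1 certifies this property without finding the factors. Step 2 shows that some node can always be removed, and Step 3 assembles the cover.

We use the sunflower lemma of Erdős and Rado [16]. Among more than $f!\,t^f$ distinct sets of size at most $f$, there are $t+1$ whose pairwise intersections all equal the same set, called the *kernel*. Put

$$h=\binom{2f}{f},\qquad t=2f^2h,\qquad s=f\cdot f!\,t^f+1,\qquad a=2^{f+4},\qquad b=4(f+1)s.$$

Note that $s$ and $b$ are $2^{O(f^2)}$.

The algorithm maintains a bipartite graph $\Gamma$ in which each node $x$ has a *rank* $\rho(x)\in\{0,\dots,f\}$. We call $\Gamma$ *valid* if it has a factor assignment with $|F(x)|\le\rho(x)$ for all $x$.

In Steps 1 and 2 we assume that $\Gamma$ is valid and fix such an assignment, which the algorithm does not know. Neighborhoods are taken in $\Gamma$. For a set $A$ of factors, $R_A$ denotes the set of right nodes that hold a factor in $A$. All statements also hold with the sides exchanged.

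#### Step 1: Cores

A *core* of a set $T$ of left nodes is a pair $(Y,\mu)$ such that:

- $Y$ is the intersection of the neighborhoods of $f+1$ nodes of $T$;
- $\mu$ is a probability distribution on $\{x\in T:Y\subsetneq N(x)\}$;
- every right node $v\notin Y$ satisfies $\Pr_{x\sim\mu}[v\in N(x)]\le f/t$.

**Lemma 7.** *Let $T$ consist of $s$ left nodes with distinct neighborhoods, all adjacent to a node $y$. Then $T$ has a core $(Y,\mu)$ with $y\in Y$, and one can be found in time $s^{O(f)}|\Gamma|^{O(1)}$.*

**Proof.** Some factor of $y$ is held by more than $f!\,t^f$ nodes of $T$. Their factor sets are distinct, so $t+1$ of them form a sunflower. Its kernel $A$ contains that factor, and hence $y\in Y:=R_A$.

A right node outside $Y$ has at most $f$ factors, each held by at most one member of the sunflower. It is therefore adjacent to at most $f$ members. Consequently, $Y$ is the intersection of the neighborhoods of any $f+1$ members. At most one member has neighborhood equal to $Y$, so we can take $\mu$ uniform on $t$ members whose neighborhoods strictly contain $Y$.

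To find a core, try all $(f+1)$-subsets of $T$. For each resulting $Y$, the existence of $\mu$ is a linear feasibility problem. □

The core found need not come from a sunflower. The next lemma shows that it is useful nonetheless. Call a left node $x$ *faithful to $Y$* if $Y=R_A$ for some $A\subseteq F(x)$.

**Lemma 8.** *For every core $(Y,\mu)$, the nodes faithful to $Y$ have total probability at least $1/2$.*

**Proof.** Call a factor *heavy* if a node drawn from $\mu$ holds it with probability greater than $f/t$. Every right node that holds a heavy factor lies in $Y$. Thus $R_{A(x)}\subseteq Y$, where $A(x)$ is the set of heavy factors of $x$.

For $v\in Y$, let $W(v)$ be the set of nodes $x$ in the support of $\mu$ with $v\notin R_{A(x)}$. Each such $x$ is adjacent to $v$, so it holds a factor of $v$ that is not heavy. Hence $\mu(W(v))\le f^2/t=1/(2h)$.

Suppose that the unfaithful nodes have probability greater than $1/2$. For $j=1,\dots,h+1$, we can then choose an unfaithful node $x_j$ in the support and outside $W(v_1)\cup\dots\cup W(v_{j-1})$, followed by a node $v_j\in Y\setminus R_{A(x_j)}$.

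By construction, $F(v_j)\cap A(x_j)=\emptyset$, and $F(v_i)\cap A(x_j)\neq\emptyset$ for $i<j$. This is a skew $(f,f)$-system with $h+1$ pairs, contradicting Lemma 1. □

#### Step 2: A Removable Node

**Lemma 9.** *Suppose that a nonempty set of nodes of $\Gamma$ is marked live, and that live nodes of the same side and rank have distinct neighborhoods in $\Gamma$. In time $s^{O(f)}|\Gamma|^{O(1)}$ we can find a live node $x$, say on the left, and a family $\mathcal P$ of at most $a$ subsets of $N(x)$ such that:*

1. *each $Y\in\mathcal P$ is an intersection of neighborhoods of left nodes;*
2. *each $Y\in\mathcal P$ equals $R_A$ for some $A$ with $|A|<\rho(x)$;*
3. *at most $b$ live neighbors of $x$ lie outside $\bigcup\mathcal P$.*

**Proof.** By symmetry, assume that there are $\ell$ live left nodes and at most $\ell$ live right nodes. Each live left node $x$ starts with an empty family $\mathcal P(x)$, and each pair $(x,Y)$ starts with *credit* zero. Only nonzero credits are stored. An edge $(x,y)$ between live nodes is *open* if $y\notin\bigcup\mathcal P(x)$.

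Repeat the following round while some live right node $y$ has open edges to a set $T$ of $s$ nodes of equal rank. Find a core $(Y,\mu)$ of $T$ with $y\in Y$. For each $x\in T$, add $\mu(x)$ to the credit of $(x,Y)$. If that credit is now at least 1, insert $Y$ into $\mathcal P(x)$.

Every inserted set is contained in $N(x)$ and satisfies property 1. By Lemma 8, some $x'$ in the support of $\mu$ has $Y=R_A$ with $A\subseteq F(x')$. Since $Y\ne N(x')$, we have $|A|<|F(x')|\le\rho(x')=\rho(x)$. This proves property 2.

Once $Y\in\mathcal P(x)$, no edge from $x$ into $Y$ is open, so $(x,Y)$ receives no more credit. All credits therefore stay below 2. Each node is faithful to at most $2^f$ sets, and each round gives at least $1/2$ to faithful pairs. Hence there are at most $2^{f+2}\ell$ rounds. Each round distributes total credit 1, so

$$\sum_x|\mathcal P(x)|\le2^{f+2}\ell=a\ell/4.$$

At termination, each live right node has fewer than $s$ open edges to each rank. There are thus at most $(f+1)s\ell=b\ell/4$ open edges.

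At most $\ell/4$ live left nodes have $|\mathcal P(x)|>a$, and at most $\ell/4$ have more than $b$ open edges. Return any other live left node, with $\mathcal P=\mathcal P(x)$. □

#### Step 3: Assembling the Cover

As in [9,17], we first keep only one node from each class of nodes on the same side with equal neighborhoods. At the end, the deleted nodes join the bicliques of their representatives, which does not change the maximum load. We may therefore assume that $G$ has no such twins.

**Algorithm 2** LocalCover$(G,f)$

1. Let $\Gamma\leftarrow G$. Make every node live, with rank $f$.
2. While there is a live node:
   - Obtain $x$ and $\mathcal P$ from Lemma 9.
   - For each $Y\in\mathcal P$, take the live node on the side of $x$ with rank $\rho(x)-1$ and neighborhood $Y$, creating one if none exists. Make it a *child* of $x$.
   - Let $\mathrm{Out}(x)$ be the set of live neighbors of $x$ outside $\bigcup\mathcal P$.
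   - Mark $x$ dead, but keep it in $\Gamma$.
3. For each node $w$ of $G$, let $D(w)$ consist of $w$ and all its descendants. For each node $z$ of $\Gamma$, let $U(z)=\{w\in L\cup R:z\in D(w)\}$.
4. For each node $z$ of $\Gamma$, output the biclique $Q_z$ with sides $U(z)$ and $\bigcup_{x:\,z\in\mathrm{Out}(x)}U(x)$, omitting it if a side is empty.

#### Correctness of the Algorithm

**Lemma 10.** *If $\mathrm{lbc}(G)\le f$, the following hold throughout Algorithm 2.*

1. *$\Gamma$ is valid and contains $G$ as an induced subgraph.*
2. *Live nodes of the same side and rank have distinct neighborhoods.*
3. *If $x'$ is a child of $x$, then $N(x')\subseteq N(x)$.*

**Proof.** All three statements hold initially. Give each new node the factor set $A$ from property 2 of Lemma 9. This preserves validity, and adjacencies between existing nodes never change.

A node is created only if no live node of its side and rank has the same neighborhood. Since nodes are never deleted from $\Gamma$, distinct neighborhoods remain distinct.

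The third statement holds when $x'$ becomes a child of $x$. Suppose that a node $z$ is later created on the opposite side. Then $N(z)=\bigcap_iN(z_i)$ for some existing nodes $z_i$. If $x'$ is adjacent to $z$, it is adjacent to every $z_i$. By induction so is $x$, and hence $x$ is adjacent to $z$. □

**Proof of Theorem 3.** Assume first that $\mathrm{lbc}(G)\le f$. By Lemma 10, Lemma 9 applies in every iteration.

*Running time.* Each node has at most $a$ children, all of smaller rank. Thus $|D(w)|\le(a+1)^f$. Every created node descends from a node of $G$, so $\Gamma$ never has more than $(a+1)^fn$ nodes. Each iteration kills one node, and the total time is $2^{O(f^3)}n^{O(1)}$.

*Each $Q_z$ is a biclique.* If $z\in\mathrm{Out}(x)$, then $x$ and $z$ are adjacent. Applying statement 3 of Lemma 10 on both sides, every node of $U(x)$ is adjacent to every node of $U(z)$.

*Every edge is covered.* Fix $(u,v)\in E$. Consider the adjacent pairs $(x,z)\in D(u)\times D(v)$ whose nodes are both live at the start of some iteration. The pair $(u,v)$ qualifies. Choose such a pair minimizing $\rho(x)+\rho(z)$, and assume by symmetry that $x$ dies first.

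In the iteration in which $x$ dies, $z$ is live. If $z$ belonged to some $Y\in\mathcal P$, the corresponding child of $x$ would be adjacent to $z$, and both would be live at the start of the next iteration. This contradicts minimality. Hence $z\in\mathrm{Out}(x)$, and $Q_z$ covers $(u,v)$.

*Loads.* A node $w$ belongs to $Q_z$ only if $z\in D(w)$ or $z\in\mathrm{Out}(x)$ for some $x\in D(w)$. Its load is therefore at most

$$(a+1)^f(b+1)=2^{O(f^2)}.$$

On an arbitrary input, run the algorithm within the time bound above and check its output. If a step fails, time runs out, or the output is not a cover with these loads, report that $\mathrm{lbc}(G)>f$. □

### 4.2. Controlling Size and Load Together

**Theorem 4.** *For every fixed $f$ there is a constant $c_f=2^{2^{O(f^2)}}$ such that the following can be computed in polynomial time for any bipartite graph $G$ with $\mathrm{lbc}(G)\le f$:*

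1. *from any given cover with $k$ bicliques and any $0<\epsilon\le1$, a $(c_f/\epsilon)$-local cover with at most $(1+\epsilon)k$ bicliques;*
2. *from $G$ alone, a $2^{O(f^2)}$-local cover with at most $c_f\cdot\mathrm{bc}(G)$ bicliques.*

**Proof.** Compute a $d$-local cover by Theorem 3, where $d=2^{O(f^2)}$, and set $c_f=d+1+2\binom{2d}{d}$. For the first statement, apply Theorem 1 with $d$ in place of $f$ and

$$g=d+\left\lceil\frac{2}{\epsilon}\binom{2d}{d}\right\rceil\le\frac{c_f}{\epsilon}.$$

For the second, discard redundant bicliques from the $d$-local cover until no proper subfamily is a cover. Let $F$ be the resulting assignment. In each biclique $B$ of a minimum cover, take a sequence of edges as in Lemma 3 that cannot be extended. The factors of its left nodes cover every edge of $B$, and there are fewer than $\binom{2d}{d}$ of them. So at most $\binom{2d}{d}\mathrm{bc}(G)$ members of our cover suffice to cover $G$. Since no proper subfamily is a cover, these are all its members. □

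By Theorem 2, the dependence on $\epsilon$ in the first statement is optimal for every $f\ge2$. If $G$ has a $(2,k)$-biclique cover, apply that statement with $\epsilon=10^{-4}$ to the cover of size at most $H(9)k$ from [9, Theorem 2]. The result has at most $2.83k$ bicliques and loads bounded by an absolute constant.

## 5. Conclusions

We have determined $\pi(f,g)-1$ within a factor of 10 for all $g\ge f\ge2$. We have also shown that, for fixed $f$, a cover with bounded loads can be found in polynomial time whenever an $f$-local cover exists.

The exact value of $\pi(f,g)$ remains open. We do not know whether the load $2^{O(f^2)}$ in Theorem 3 can be made polynomial in $f$. Finally, the constant $c_f$ in Theorem 4 is doubly exponential, whereas Theorem 1 shows that a constant of order $4^f/\sqrt f$ suffices for existence.
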